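# The exact error of induced smoothing in Gehan-type estimation for the accelerated failure time model with clustered and censored data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In survival studies with clustered subjects, Gehan-type estimators are often computed after induced smoothing. With $N$ clusters, the existing theory says that smoothing moves the estimator by $o_p(N^{-1/2})$. We determine this error exactly. It consists of an explicit shift of order $N^{-1}$, which is caused by censoring, and an asymptotically normal fluctuation of order $N^{-5/4}$, which is asymptotically independent of the estimator. We also prove a Berry–Esseen bound of the optimal order $N^{-1/2}$ for the smoothed and unsmoothed estimators, under arbitrary within-cluster dependence and without moment conditions on the errors. The results allow a data-dependent smoothing matrix and extend to estimated cluster weights. Finally, a two-sample example shows that the rates are attained.

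## 1 Introduction

Rank methods are a standard way to fit the accelerated failure time (AFT) model to censored data. Their first-order theory is well developed for independent observations (Ying 1993) and for clusters (Jin et al. 2006). Because rank estimating functions are step functions, Brown and Wang (2005, 2007) suggested averaging them over a normal perturbation of the parameter of size $N^{-1/2}$. Heller (2007) studied a related kernel method. Johnson and Strawderman (2009) proved that induced smoothing preserves the limit law of the Gehan estimator for clustered data. Fu et al. (2020) added weights for within-cluster correlation and covariate outliers. Their theorems state that, for a fixed smoothing matrix, the smoothed and unsmoothed estimating functions differ by $o_p(N^{-1/2})$, and that the smoothed estimator is consistent with the same normal limit. The recent analysis of partially linear models by Okuno et al. (2026) is also of first order.

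More is known for independent, uncensored data. Jurečková (1973) and Omelka (2007) established second-order linearity of Wilcoxon statistics. Arcones (1996) showed that U-quantiles can behave like smooth functionals, an idea that underlies our Theorem 2. Tu et al. (2026) obtained a Bahadur remainder of order $N^{-1}$, up to logarithmic and dimension factors, for Wilcoxon regression. Chen et al. (2026) gave linear expansions for smoothed rank regression, and Fernandes et al. (2021) derived the bias of smoothed quantile regression. A Bahadur remainder of order $N^{-1}$ is too coarse to identify the effect of induced smoothing, which is itself at most of that order. We know of no earlier limit law for the difference between the induced-smoothed and unsmoothed estimators, even without censoring or clustering.

In this paper, we show that the random terms of order $N^{-1}$ in the two estimators cancel, and we find the law of what remains (Theorem 4). We also sharpen each of the three theorems of Fu et al. (2020) to a bound of optimal order that is uniform in the smoothing matrix (Theorems 1–3).

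Section 2 gives the model and the results. Section 3 contains examples, and Section 4 a discussion. The proofs are in the appendices.

## 2 Weighted estimating functions

### 2.1 The AFT model

There are $N$ independent clusters, of sizes $n_1,\dots,n_N$. Letters $i,j$ index clusters, letters $a,b$ index individuals, and $a\in i$ means that $a$ belongs to cluster $i$. We condition on the cluster sizes and on the covariates $X_a\in\mathbb R^p$, with $p$ fixed. The failure times satisfy
$$\log T_a=X_a^{\rm T}\beta_0+\epsilon_a ,$$
where the errors have a common density $f$ and survival function $\bar F$. In each cluster, the vector of censoring times $C_a\in(0,\infty]$ is independent of the vector of errors. We observe $\tilde T_a=T_a\wedge C_a$ and $\Delta_a=I(T_a\le C_a)$.

Let $\eta_a=\log C_a-X_a^{\rm T}\beta_0$ have survival function $\bar G_a$ and density $g_a$ on $\mathbb R$, with mass at $+\infty$ allowed. Put $e_a(\beta)=\log\tilde T_a-X_a^{\rm T}\beta$ and $e_a=e_a(\beta_0)=\epsilon_a\wedge\eta_a$. Then $f_a=f\bar G_a$ is the density of $e_a$ on $\{\Delta_a=1\}$, and $m_a=f_a+g_a\bar F$ is the density of $e_a$. We write $|\cdot|$ for Euclidean and spectral norms and $\|\cdot\|_r$ for the $L^r$ norm.

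### 2.2 The Gehan-type function and its smoothed version

Let $w_a$ be weights that depend only on the design; estimated weights are treated in Section 2.4. With $w_{ab}=w_aw_b$ and $d_{ab}=X_a-X_b$, define
$$L(\beta)=N^{-2}\sum_{a,b}w_{ab}\Delta_a\{e_b(\beta)-e_a(\beta)\}^+,\qquad S(\beta)=N^{-2}\sum_{a,b}w_{ab}\Delta_ad_{ab}I\{e_a(\beta)\le e_b(\beta)\}.$$
Throughout, $\Gamma$ is a symmetric nonnegative definite matrix, and $Z\sim N(0,I_p)$ is independent of the data. The smoothed functions are
$$\tilde L_\Gamma(\beta)=E_ZL(\beta+N^{-1/2}\Gamma Z),\qquad \tilde S_\Gamma(\beta)=E_ZS(\beta+N^{-1/2}\Gamma Z).$$
The function $\tilde L_\Gamma$ is convex, with subgradient $\tilde S_\Gamma$. Let $\tilde\beta_\Gamma$ be any measurable minimizer of $\tilde L_\Gamma$ on $\mathbb R^p$, or zero if there is none. The choice $\Gamma=0$ gives the unsmoothed estimator $\hat\beta$. For nonsingular $\Gamma$, let $\tilde D_\Gamma=\partial\tilde S_\Gamma/\partial\beta^{\rm T}$.

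Clusters $i\ne j$ contribute $N^{-2}H_{ij}(\theta)$ to $S(\beta_0+\theta)$, where
$$H_{ij}(\theta)=\sum_{a\in i,\,b\in j}w_{ab}d_{ab}\{\Delta_aI(e_a-e_b\le d_{ab}^{\rm T}\theta)-\Delta_bI(e_a-e_b\ge d_{ab}^{\rm T}\theta)\}.$$
Let $O_i=(\epsilon_a,\eta_a)_{a\in i}$, and let $\sum'$ run over ordered pairs $(a,b)$ from different clusters. Define
$$\xi_i(\theta)=N^{-1}\sum_{j\ne i}\big[E\{H_{ij}(\theta)\mid O_i\}-EH_{ij}(\theta)\big],\qquad \xi_i=\xi_i(0),\qquad W=N^{-1/2}\sum_i\xi_i,$$
$$V=\mathrm{Cov}(W),\qquad D=N^{-2}\sum\nolimits' w_{ab}d_{ab}d_{ab}^{\rm T}\int f_am_b,\qquad \Sigma=D^{-1}VD^{-1}.$$
Here $\Sigma$ is the finite-$N$ form of the usual sandwich matrix.

### 2.3 Second-order properties of the smoothed estimator

We use the following conditions, in which $K\ge2$ is a fixed integer.

**A1.** $n_i\le K$, $0\le w_a\le K$, and $N^{-1}\sum_aw_a^2|X_a|^4\le K$.

**A2.** $f\le K$, $f$ is Lipschitz with constant $K$, and $g_a\le K$.

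**A3.** The eigenvalues of $D$ and $V$ are at least $1/K$.

**A4.** $w_a|X_a|^2\le K$ and $N^{-1}\sum_a|X_a|^2\le K$.

**A5.** $f$ and all $g_a$ have total variation at most $K$. The variation measures $\nu_a$ of $g_a$ satisfy $\varepsilon_N=\sup_tN^{-1}\sum_a\nu_a[t,t+N^{-1/2}]\to0$.

**A6.** For distinct $a,b$ in the same cluster, $(\epsilon_a,\epsilon_b)$ has a density bounded by $K$, and $P(|e_a-e_b|\le t)\le Kt$ for all $t>0$.

Put $\mu_N=1+N^{-1}\sum_aw_a|X_a|^3$. The weights of Fu et al. (2020) decay like the inverse squared Mahalanobis distance. Hence $w_a|X_a|^2$ is bounded whenever their robust location and scatter estimates are bounded. In that case the moment bound in A1 holds for any covariates, and $\mu_N=O(1)$ if the average of $|X_a|$ is bounded.

Condition A2 follows from their C4 and C5, with the censoring density taken on the log scale as in their proof. We need no error moments, Fisher information or compact parameter space.

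Conditions A4–A6 are additional and serve mainly for Theorem 4. Condition A5 permits uniform censoring when the empirical law of $X_a^{\rm T}\beta_0$ has a continuous limit.

Below, $c$ denotes constants depending only on $K$ and $p$, and $N$ exceeds such a constant.

**Theorem 1.** *Under A1–A2, with probability at least $1-cN^{-2}$,*
$$|\tilde S_\Gamma(\beta)-S(\beta)|\le cN^{-1}\{1+|\Gamma|(\log N)^{1/2}+\mu_N|\Gamma|^2\}$$
*for all $\Gamma$ and all $|\beta-\beta_0|\le N$. If A4–A5 also hold, the bound can be replaced by $c/N$ for $|\Gamma|\le K$.*

**Theorem 2.** *Under A1–A3, there is a random variable $Y$, with $\|Y\|_r\le cr^3\mu_N$ for all $r\ge1$, such that the following holds with probability at least $1-cN^{-2}$. For every $\Gamma$ with $\rho_\Gamma:=N^{-1/2}Y(1+|\Gamma|^2)\le1$, the function $\tilde L_\Gamma$ has a minimizer, and every minimizer satisfies*
$$|\sqrt N(\tilde\beta_\Gamma-\beta_0)+D^{-1}W|\le\rho_\Gamma .$$
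*If $\Gamma$ is also nonsingular, then $|\tilde D_\Gamma(\tilde\beta_\Gamma)-D|\le\rho_\Gamma|\Gamma^{-1}|$. In particular, if $\mu_N=o(\sqrt N)$, then $\sup_{|\Gamma|\le K}|\tilde\beta_\Gamma-\hat\beta|=O_p(\mu_N/N)$.*

**Theorem 3.** *Under A1–A3, let $\Gamma$ be any function of the data with $|\Gamma|\le K$, including $\Gamma=0$. For every convex Borel set $\mathcal C\subset\mathbb R^p$,*
$$\big|P\{\Sigma^{-1/2}\sqrt N(\tilde\beta_\Gamma-\beta_0)\in\mathcal C\}-P(Z\in\mathcal C)\big|\le c\mu_NN^{-1/2}.$$

For the main result, put $c_\Phi=(\sqrt2-1)/\sqrt\pi$ and $\kappa_{ab}=\int f_a(m_b+f_b)$, and define
$$B(\Gamma)=\frac1{2N^2}\sum\nolimits' w_{ab}|\Gamma d_{ab}|^2d_{ab}\int(f^2+f'\bar F)\bar G_ag_b,\qquad
\Omega(\Gamma)=\frac{c_\Phi}{N^2}\sum\nolimits' w_{ab}^2\kappa_{ab}|\Gamma d_{ab}|\,d_{ab}d_{ab}^{\rm T}.$$

**Theorem 4.** *Assume A1–A6. Let $\Gamma$ be a function of the data with $\Gamma-\Gamma_0\to0$ in probability, where $\Gamma_0$ is nonrandom, may depend on $N$, and has eigenvalues in $[1/K,K]$. Then the eigenvalues of $\Omega(\Gamma_0)$ stay bounded away from zero and infinity, and*
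$$\begin{pmatrix}\Sigma^{-1/2}N^{1/2}(\tilde\beta_\Gamma-\beta_0)\\[2pt] \Omega(\Gamma_0)^{-1/2}N^{5/4}\{D(\tilde\beta_\Gamma-\hat\beta)+N^{-1}B(\Gamma)\}\end{pmatrix}\xrightarrow{d}N(0,I_{2p}).$$

Theorem 4 says that smoothing shifts the estimator by $-N^{-1}D^{-1}B(\Gamma)$. The shift vanishes if there is no censoring, or if all $\eta_a$ have the same law. In those cases the two estimators differ by exactly the order $N^{-5/4}$.

### 2.4 Iteration and estimated weights

Let $\hat\xi_i(\beta)=N^{-1}\sum_{j\ne i}H_{ij}(\beta-\beta_0)$, which is computable from the residuals at $\beta$. Let $\hat V(\beta)=N^{-1}\sum_i\hat\xi_i(\beta)\hat\xi_i(\beta)^{\rm T}$. With this variance estimate, the iteration of Brown and Wang (2005) is as follows.

Step 1. Set $\Gamma_1=I_p$.

Step 2. Given $\Gamma_k$, compute $\tilde\beta_{\Gamma_k}$.

Step 3. Set $\Gamma_{k+1}^2=\tilde D_{\Gamma_k}^{-1}\hat V\tilde D_{\Gamma_k}^{-1}$, evaluated at $\tilde\beta_{\Gamma_k}$, and return to Step 2.

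**Corollary 1.** *Assume A1–A3 and $\mu_N=o(\sqrt N)$. With probability tending to one all iterates are defined, and*
$$\sup_{k\ge1}|\tilde\beta_{\Gamma_k}-\hat\beta|=O_p(\mu_N/N),\qquad \sup_{k\ge2}|\Gamma_k^2-\Sigma|=O_p(\mu_N/\sqrt N).$$

Under A1–A6, Theorem 4 therefore applies with $\Gamma_0=\Sigma^{1/2}$ for any stopping index $k\ge2$.

Now suppose that the weights actually used are $\gamma_{n_i}w_a$ for $a\in i$, where $\gamma_1,\dots,\gamma_K\in[1/K,K]$ depend on the data. This covers the cluster weights $\{1+(n_i-1)\hat\rho\}^{-1}$ for any correlation estimate $\hat\rho\in[0,1]$. Put $\gamma^*=\max_m|\gamma_m-1|$. Obtain $W_\gamma,D_\gamma,B_\gamma$ from $W,D,B$ by multiplying each term that involves clusters $i,j$ by $\gamma_{n_i}\gamma_{n_j}$.

**Corollary 2.** *With these weights:*

*(i) Theorems 1 and 2 hold with $W_\gamma,D_\gamma$ in place of $W,D$.*

*(ii) Theorem 3 holds after adding $c\delta+P(\gamma^*>\delta)$ to the bound, for any $\delta>0$.*

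*(iii) If $\gamma^*\to0$ in probability, Theorem 4 holds with $D_\gamma,B_\gamma$ in its second component, and Corollary 1 holds with $\gamma^*$ added to its second rate.*

## 3 Examples

Consider two groups of equal size, with $X_a\in\{0,1\}$, $n_i=1$ and $w_a=1$. Let $\exp(\epsilon_a)$ and $C_a$ be standard exponential. For $\lambda_a=1+e^{X_a\beta_0}$, direct integration gives
$$\int f_am_b=\frac{\lambda_b}{(\lambda_a+\lambda_b)^2},\qquad \int f_af_b=\frac1{(\lambda_a+\lambda_b)^2},\qquad \int(f^2+f'\bar F)\bar G_ag_b=\frac{\lambda_b-1}{(\lambda_a+\lambda_b)^2}.$$
Thus $D=1/\{4(e^{\beta_0}+3)\}$. The $\xi_i$ are nondegenerate, with laws that do not depend on $N$, and A1–A6 hold. For fixed $\Gamma>0$, Theorem 4 becomes
$$N^{5/4}\Big\{\tilde\beta_\Gamma-\hat\beta-\frac{\Gamma^2(e^{\beta_0}-1)}{2N(e^{\beta_0}+3)}\Big\}\xrightarrow{d}N\{0,\;4c_\Phi\Gamma(e^{\beta_0}+5)\}.$$
When $\beta_0\ne0$, smoothing pushes the estimate away from zero, and the order $N^{-1}$ in Theorem 2 is attained. By (10) below, so is the order $N^{-1}$ in Theorem 1.

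The order in Theorem 3 is also optimal. Take $\beta_0>0$ and let $Q_\Gamma=\Sigma^{-1/2}\sqrt N(\tilde\beta_\Gamma-\beta_0)$. In Lemma 5 below, $R_3=0$ because there are no within-cluster pairs. Hence, for some $c'>0$, we have $Q_2\ge Q_1+c'N^{-1/2}$ with probability $1-O(N^{-2})$. It follows that
$$P(Q_2\le0)\le P(Q_1\le-c'N^{-1/2})+O(N^{-2}).$$
The corresponding normal probabilities differ by a positive multiple of $N^{-1/2}$, so the two approximation errors cannot both be $o(N^{-1/2})$.

A shift of order $N^{-1}$ can also be seen in the simulations of Fu et al. (2020). The entries below are the bias of their smoothed estimator minus that of its unsmoothed version, computed from their Table 1.

| Coefficient | Censoring | $\rho=0.5$, $N=50$ | $\rho=0.5$, $N=100$ | $\rho=0.8$, $N=50$ | $\rho=0.8$, $N=100$ |
|---|---|---|---|---|---|
| $\beta_1$ | 15% | 0.0042 | 0.0021 | 0.0043 | 0.0021 |
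| $\beta_1$ | 30% | 0.0075 | 0.0037 | 0.0076 | 0.0037 |
| $\beta_2$ | 15% | 0.0054 | 0.0027 | 0.0053 | 0.0027 |
| $\beta_2$ | 30% | 0.0094 | 0.0048 | 0.0095 | 0.0048 |

The differences halve when $N$ doubles, and they increase with censoring. This is in line with Theorem 4, although the theorem concerns distributions rather than means.

## 4 Discussion

Induced smoothing changes the weighted Gehan estimator by a deterministic shift of order $N^{-1}$ and a normal fluctuation of order $N^{-5/4}$. The shift comes from the curvature of the mean estimating function. The fluctuation comes from nearly tied residuals in different clusters. For given weights and $\Gamma$, neither $B$ nor $\Omega$ depends on the within-cluster dependence.

We have kept the dimension fixed, the cluster sizes bounded and the censoring laws absolutely continuous. Theorem 3 uses the true matrix $\Sigma$, and we have not proved the same bound for the studentized estimator.

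## Appendix A: Proof of Theorem 1

We write $\lesssim$ for an inequality up to a constant $c$, and $\ell=\log N$. Put $x_i=1+\max_{a\in i}w_a^{1/2}|X_a|$ and $x_{ij}=x_i+x_j$. By A1,
$$\sum_ix_i^4\lesssim N,\qquad \max_ix_i\lesssim N^{1/4},\qquad w_{ab}|d_{ab}|^k\lesssim x_{ij}^k\quad(a\in i,\ b\in j,\ k=1,2).$$
Under A4, also $x_i\lesssim1$ and $\mu_N\lesssim1$.

For a function $k_{ij}$ of $(O_i,O_j)$, let $\pi k_{ij}=k_{ij}-E(k_{ij}\mid O_i)-E(k_{ij}\mid O_j)+Ek_{ij}$. Hoeffding's decomposition is
$$S(\beta_0+\theta)=S_0(\theta)+S_1(\theta)+S_2(\theta)+S_3(\theta),$$
where
$$S_0=N^{-2}\sum_{i<j}EH_{ij},\qquad S_1=N^{-1}\sum_i\xi_i(\cdot),\qquad S_2=N^{-2}\sum_{i<j}\pi H_{ij},$$
and $S_3$ collects the within-cluster pairs. Always $|S_1|+|S_2|\lesssim1$ and $|S_3|\lesssim N^{-1}$.

For $a,b$ in different clusters, $e_a-e_b$ has density $q_{ab}(t)=\int f_a(s+t)m_b(s)\,ds$ on $\{\Delta_a=1\}$. By A2, $f_a$ and $q_{ab}$ are uniformly bounded and Lipschitz. We have
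$$S_0(\theta)=N^{-2}\sum\nolimits' w_{ab}d_{ab}\int_{-\infty}^{d_{ab}^{\rm T}\theta}q_{ab}.\tag{1}$$
The integral $\int_{-\infty}^0q_{ab}=\int f\bar F\bar G_a\bar G_b$ is symmetric in $(a,b)$, so $EH_{ij}(0)=0$ for every pair. The derivative of $S_0$ equals $D$ at zero and is Lipschitz with constant $\lesssim\mu_N$.

If $|\theta'-\theta|\le\delta$, then
$$|H_{ij}(\theta')-H_{ij}(\theta)|\le J_{ij}(\theta,\delta):=2\sum_{a\in i,\,b\in j}w_{ab}|d_{ab}|\,I(|e_a-e_b-d_{ab}^{\rm T}\theta|\le\delta|d_{ab}|).$$
The densities $m_a$ are bounded, so
$$J_{ij}\lesssim x_{ij},\qquad E(J_{ij}\mid O_i)+E(J_{ij}\mid O_j)\lesssim\delta x_{ij}^2.\tag{2}$$
Consequently
$$|\xi_i(\theta)|\lesssim x_i,\qquad |\xi_i(\theta)-\xi_i(\theta')|\lesssim x_i^2|\theta-\theta'|.\tag{3}$$

**Lemma 1.** *Suppose that $|k_{ij}|\lesssim x_{ij}$ and $E(|k_{ij}|^2\mid O_i)+E(|k_{ij}|^2\mid O_j)\lesssim\delta x_{ij}^3$. Then $\|\sum_{i<j}\pi k_{ij}\|_r\lesssim r^2(N\delta^{1/2}+N^{1/4})$ for $r\ge1$.*

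*Proof.* We may work coordinatewise and take $r>2$. Proposition 2.4 of Giné et al. (2000), with the decoupling in their Section 2.5, implies the following for bounded kernels $h_{ij}=h_{ji}=\pi h_{ij}$ of independent variables:
$$\Big\|\sum_{i<j}h_{ij}\Big\|_r\lesssim r^2\Big[\Big(\sum_{i<j}Eh_{ij}^2\Big)^{1/2}+\max_i\Big\|\sum_{j\ne i}E(h_{ij}^2\mid O_i)\Big\|_\infty^{1/2}+\max_{i<j}\|h_{ij}\|_\infty\Big].$$
By Jensen's inequality, $h_{ij}=\pi k_{ij}$ inherits the hypotheses on $k_{ij}$. The three terms are then $\lesssim N\delta^{1/2}$, $N^{7/8}\delta^{1/2}$ and $N^{1/4}$. ∎

By (2) and Lemma 1,
$$\|S_2(\theta)-S_2(\theta')\|_r\lesssim r^2(N^{-1}|\theta-\theta'|^{1/2}+N^{-7/4}).\tag{4}$$

**Lemma 2.** *Under A1–A2, there is an event $\mathcal E$ with $P(\mathcal E^c)\lesssim N^{-2}$ on which, for all $|\theta|\le N^2$ and all $\theta'$,*
$$|S_1(\theta)-S_1(\theta')|\lesssim(\ell/N)^{1/2}|\theta-\theta'|+N^{-2},\qquad |S_2(\theta)-S_2(\theta')|\lesssim\ell^2(N^{-1}|\theta-\theta'|^{1/2}+N^{-7/4}).$$

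*Proof.* Both bounds are trivial if $|\theta-\theta'|>N^2$. Take an $N^{-2}$-net of the ball of radius $2N^2$, with $O(N^{4p})$ points. For all pairs of net points, the first bound follows from (3), Hoeffding's inequality and a union bound. The second follows from (4) and Markov's inequality, with $r$ a large multiple of $\ell$.

Within distance $N^{-2}$ of a net point $\theta$, the function $S_1$ changes by $O(N^{-2})$. With $J_{ij}=J_{ij}(\theta,N^{-2})$, the change in $S_2$ is at most
$$N^{-2}\sum_{i<j}\{J_{ij}+E(J_{ij}\mid O_i)+E(J_{ij}\mid O_j)+EJ_{ij}\}\le N^{-2}\Big|\sum_{i<j}\pi J_{ij}\Big|+O(N^{-2}).$$
By Lemma 1 and the same union bound, this is $\lesssim\ell^2N^{-7/4}$ at every net point. ∎

For a function $\psi$, write $\mathcal D_\Gamma\psi(\theta)=E_Z\psi(\theta+N^{-1/2}\Gamma Z)-\psi(\theta)$. For $t=(u,\Gamma)$ with $|\Gamma|\le K$, put
$$\Psi_k(t)=N^{5/4}\mathcal D_\Gamma S_k(u/\sqrt N)\quad(k=1,2),\qquad y_i(t)=N^{1/4}\mathcal D_\Gamma\xi_i(u/\sqrt N).$$
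Then $\Psi_1=\sum_iy_i$ is a sum of independent centered terms. Let $z_i=1+\max_{a\in i}|X_a|$, so that $\sum_i z_i^2\lesssim N$ under A4.

**Lemma 3.** *Under A1, A2, A4 and A5,*
$$|y_i(t)|\lesssim N^{-1/4},\qquad |y_i(t)-y_i(t')|\lesssim N^{-1/4}|t-t'|,\qquad E|y_i(t)|\lesssim N^{-3/4}z_i.$$
*Moreover, $E|\Psi_1(u,\Gamma)|^2\to0$ for each fixed $u$, uniformly in $|\Gamma|\le K$.*

*Proof.* The first two bounds follow from (3). Let $\theta=u/\sqrt N$. The variable $y_i$ is the centered version of $y_i^*=N^{-3/4}\sum_{j\ne i}E\{\mathcal D_\Gamma H_{ij}(\theta)\mid O_i\}$. Here
$$E\{H_{ij}(\theta)\mid O_i\}=\sum_{a\in i,\,b\in j}w_{ab}d_{ab}\psi_{ab}(e_a-d_{ab}^{\rm T}\theta),\qquad \psi_{ab}(s)=\Delta_a\int_s^\infty m_b-\int_{-\infty}^sf_b .$$
Let $\tau_b$ be the sum of the variation measures of $m_b$ and $f_b$. By A2 and A5, $\tau_b(\mathbb R)\lesssim1$ and $\tau_b\lesssim\nu_b+\text{Lebesgue measure}$. Also
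$$|\psi_{ab}(s+v)+\psi_{ab}(s-v)-2\psi_{ab}(s)|\le|v|\,\tau_b[s-|v|,s+|v|].$$
Let $I_{ab}$ be the closed interval with center $e_a-d_{ab}^{\rm T}\theta$ and radius $K|d_{ab}||Z|/\sqrt N$. Since $Z$ is symmetric and $w_{ab}|d_{ab}|^2\lesssim1$,
$$|y_i^*|\lesssim N^{-5/4}\sum_{a\in i}\sum_bE_Z\{|Z|\,\tau_b(I_{ab})\}.\tag{5}$$
As $e_a$ has a bounded density, Fubini's theorem gives $E\{\tau_b(I_{ab})\mid Z\}\lesssim|d_{ab}||Z|/\sqrt N$. Since $\sum_b|d_{ab}|\lesssim Nz_i$, we get $E|y_i^*|\lesssim N^{-3/4}z_i$, and hence the third bound.

Fix $M\ge1$. If $|d_{ab}|\le M$, then $I_{ab}$ lies within $M(|u|+K|Z|)/\sqrt N$ of $e_a$. The number of other indices $b$ is $\lesssim Nz_i/M$. So (5) and A5 give
$$\|y_i^*\|_\infty\lesssim N^{-1/4}\{M(1+|u|)(\varepsilon_N+N^{-1/2})+z_i/M\}.$$
Therefore
$$E|\Psi_1|^2\le\sum_i\|y_i^*\|_\infty E|y_i^*|\lesssim M(1+|u|)(\varepsilon_N+N^{-1/2})+1/M .$$
Let $N\to\infty$ and then $M\to\infty$. ∎

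**Proof of Theorem 1.** We have $(\tilde S_\Gamma-S)(\beta_0+\theta)=\sum_{k=0}^3\mathcal D_\Gamma S_k(\theta)$. Since $EZ=0$, Taylor's formula gives $|\mathcal D_\Gamma S_0|\lesssim\mu_N|\Gamma|^2/N$. Also $|\mathcal D_\Gamma S_3|\lesssim1/N$. On $\mathcal E$,
$$|\mathcal D_\Gamma S_1|\lesssim|\Gamma|\ell^{1/2}/N+N^{-2},\qquad |\mathcal D_\Gamma S_2|\lesssim\ell^2(N^{-5/4}|\Gamma|^{1/2}+N^{-7/4}).$$
Adding these bounds proves the first assertion.

Under A4–A5, Lemma 3 shows that $\sum_iE|y_i|^2\lesssim1$ and that $\Psi_1$ has Lipschitz constant $\lesssim N^{3/4}$. Apply Bernstein's inequality to $\Psi_1$ on an $N^{-1}$-net, and use the preceding bound for $\Psi_2$. With probability at least $1-cN^{-2}$,
$$\sup_{|u|\le N^{3/2},\ |\Gamma|\le K}\{|\Psi_1(u,\Gamma)|+|\Psi_2(u,\Gamma)|\}\lesssim\ell^2.\tag{6}$$
The terms with $k=1,2$ are then $\lesssim\ell^2N^{-5/4}$, which proves the second assertion. ∎

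## Appendix B: Proof of Theorem 2

We use a standard convexity argument (see Hjort and Pollard 1993).

**Lemma 4.** *Assume A3. Let $\Lambda$ be convex on $\mathbb R^p$ with subgradient $\dot\Lambda$, and let $\rho>0$. If $|\dot\Lambda(u)-D(u-u_0)|\le\rho/(2K)$ whenever $|u-u_0|=\rho$, then $\Lambda$ has a minimizer, and all its minimizers are within $\rho$ of $u_0$.*

*Proof.* On the sphere, $(u-u_0)^{\rm T}\dot\Lambda(u)\ge\rho^2/(2K)>0$. The subgradient inequality gives $\Lambda\{u_0+s(u-u_0)\}>\Lambda(u)$ for all $s>1$. ∎

**Proof of Theorem 2.** Define
$$A=\sup_u\frac{|\sum_i\{\xi_i(u/\sqrt N)-\xi_i\}|}{1+|u|^2},\qquad U=NS_2(0),\qquad \Xi=\mu_N+A+|U|.$$
By (3) and Hoeffding's inequality, the process in the numerator has sub-Gaussian increments with scale $\lesssim|u-u'|$. By Dudley's entropy bound, its supremum over $|u|\le2^k$ has $L^r$ norm $\lesssim2^k\sqrt r$. Summing over dyadic shells gives $\|A\|_r\lesssim\sqrt r$. Likewise $\|W\|_r\lesssim\sqrt r$. Lemma 1 with $\delta=1$ gives $\|U\|_r\lesssim r^2$. Thus
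$$Y=c_0\Xi(1+|W|^2)$$
has the stated moments, where the constant $c_0$ is chosen below.

For $\theta=u/\sqrt N$, we have $N|S_0(\theta)-D\theta|\lesssim\mu_N|u|^2$, $N|S_1(\theta)-S_1(0)|\le A(1+|u|^2)$ and $N|S_3(\theta)|\lesssim1$. On $\mathcal E$, also $N|S_2(\theta)|\le|U|+c(1+|u|^{1/2})$. Hence on $\mathcal E$, for all $u\in\mathbb R^p$,
$$|\sqrt NS(\beta_0+u/\sqrt N)-W-Du|\lesssim N^{-1/2}\Xi(1+|u|^2).\tag{7}$$
Replace $u$ by $u+\Gamma Z$ and average over $Z$. For all $u$ and $\Gamma$,
$$|\sqrt N\tilde S_\Gamma(\beta_0+u/\sqrt N)-W-Du|\lesssim N^{-1/2}\Xi(1+|u|^2+|\Gamma|^2).$$
Put $u_0=-D^{-1}W$. If $c_0$ is large, the left side is at most $\rho_\Gamma/(2K)$ for $|u-u_0|\le1$. Lemma 4, applied to $u\mapsto N\tilde L_\Gamma(\beta_0+u/\sqrt N)$, gives the first inequality.

For nonsingular $\Gamma$, differentiating the normal density gives
$$\tilde D_\Gamma(\beta_0+u/\sqrt N)=E_Z\big[\sqrt NS\{\beta_0+(u+\Gamma Z)/\sqrt N\}Z^{\rm T}\big]\Gamma^{-1}.$$
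The affine part $W+D(u+\Gamma Z)$ contributes exactly $D$. By (7), the remainder is $\lesssim N^{-1/2}\Xi(1+|u|^2+|\Gamma|^2)|\Gamma^{-1}|$. For $|u-u_0|\le1$ and large $c_0$, it is at most $\rho_\Gamma|\Gamma^{-1}|$. The last assertion follows by subtracting the expansion for $\Gamma=0$. ∎

## Appendix C: Proof of Theorem 3

We use Corollary 2.2 of Shao and Zhang (2022), which reads as follows. Let $\zeta_i$ be centered functions of independent variables $O_i$, and let $\zeta=\sum_i\zeta_i$ have covariance $I_p$. Suppose that a statistic $Q$ satisfies $|Q-\zeta|\le R$ on an event $\mathcal O$, where $R\ge0$, and let $R^{(i)}$ be independent of $O_i$. Then, for convex $\mathcal C$,
$$|P(Q\in\mathcal C)-P(Z\in\mathcal C)|\le259\sqrt p\sum_iE|\zeta_i|^3+2E(|\zeta|R)+2\sum_iE(|\zeta_i||R-R^{(i)}|)+P(\mathcal O^c).\tag{8}$$

Take $Q=\Sigma^{-1/2}\sqrt N(\tilde\beta_\Gamma-\beta_0)$ and $\zeta_i=-N^{-1/2}\Sigma^{-1/2}D^{-1}\xi_i$. Since $|D|\lesssim1$, A3 gives $|\Sigma^{-1}|\lesssim1$ and $|\zeta_i|\lesssim x_i/\sqrt N$. By Theorem 2, we may take $R=cY/\sqrt N$ and $\mathcal O=\mathcal E\cap\{Y(1+K^2)\le\sqrt N\}$. The moment bounds and Markov's inequality show that the first, second and fourth terms in (8) are $\lesssim\mu_N/\sqrt N$.

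Define $W^{(i)},A^{(i)},U^{(i)}$ by deleting the summands that depend on $O_i$, and form $R^{(i)}$ from them. By (3) and the orthogonality of the $\pi H_{ij}(0)$,
$$|W-W^{(i)}|\lesssim x_i/\sqrt N,\qquad |A-A^{(i)}|\lesssim x_i^2/\sqrt N,\qquad \|U-U^{(i)}\|_2\lesssim x_i/\sqrt N .$$
The Cauchy–Schwarz inequality gives $E|R-R^{(i)}|\lesssim\mu_Nx_i^2/N$. The third term in (8) is therefore $\lesssim\mu_NN^{-3/2}\sum_ix_i^3\lesssim\mu_N/\sqrt N$. ∎

## Appendix D: Proof of Theorem 4

Assume A1–A6. Put $\Psi=\Psi_1+\Psi_2$, $\tilde\theta=\tilde\beta_\Gamma-\beta_0$ and $\tilde u=\sqrt N\tilde\theta$. Let $R_3$ be the oscillation of $S_3$ on the ball $|\theta|\le\ell/\sqrt N$. Always $R_3\lesssim1/N$. A within-cluster pair contributes to $R_3$ only if $|e_a-e_b|\le|d_{ab}|\ell/\sqrt N$, so A6 gives $ER_3\lesssim\ell N^{-3/2}$.

**Lemma 5.** *With probability at least $1-cN^{-2}$, for all nonsingular $\Gamma$ with $|\Gamma|\le K$, we have $|\Psi(\tilde u,\Gamma)|\lesssim\ell^2$ and*
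$$|D(\tilde\beta_\Gamma-\hat\beta)+N^{-1}B(\Gamma)+N^{-5/4}\Psi(\tilde u,\Gamma)|\lesssim\ell^3N^{-3/2}+R_3 .$$

*Proof.* Work on the event where $\mathcal E$ and (6) hold, $|W|\lesssim\ell^{1/2}$ and $Y\lesssim\ell^3$. By the moment bounds, it has the stated probability. Theorem 2 gives $|\tilde u|\lesssim\ell^{1/2}$, so (6) gives the first bound. Since $\tilde S_\Gamma(\tilde\beta_\Gamma)=0$, Theorem 1 gives $|S(\tilde\beta_\Gamma)|\lesssim1/N$.

By (1) and Lemma 2, for $|v|\le\ell/N$,
$$|S(\tilde\beta_\Gamma+v)-S(\tilde\beta_\Gamma)-Dv|\lesssim\ell^3N^{-3/2}+R_3 .$$
Apply Lemma 4 to $v\mapsto L(\tilde\beta_\Gamma+v)$, with center $-D^{-1}S(\tilde\beta_\Gamma)$ and radius $c(\ell^3N^{-3/2}+R_3)$. Both are $O(1/N)$, so the sphere lies in $|v|\le\ell/N$. We obtain
$$|D(\tilde\beta_\Gamma-\hat\beta)+(\tilde S_\Gamma-S)(\tilde\beta_\Gamma)|\lesssim\ell^3N^{-3/2}+R_3 .\tag{9}$$

The derivative $q_{ab}'(t)=\int f_a'(s)m_b(s-t)\,ds$ is uniformly Lipschitz, because $f_a'$ is bounded and $m_b$ has bounded variation. By A4, $N^{-2}\sum'w_{ab}|d_{ab}|^4\lesssim1$. Expanding (1) to second order therefore gives
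$$\mathcal D_\Gamma S_0(\tilde\theta)=\frac1{2N^3}\sum\nolimits' w_{ab}|\Gamma d_{ab}|^2d_{ab}\,q_{ab}'(0)+O(\ell^{1/2}N^{-3/2}).$$
Substituting $f_a'=f'\bar G_a-fg_a$ and $m_b=f\bar G_b+g_b\bar F$ shows that
$$q_{ab}'(0)-q_{ba}'(0)=\int(f^2+f'\bar F)(\bar G_ag_b-\bar G_bg_a).$$
Since $d_{ba}=-d_{ab}$, the leading term equals $B(\Gamma)/N$. Finally, $|\mathcal D_\Gamma S_3(\tilde\theta)|\le R_3+cN^{-1}P(K|Z|>\ell/2)$. Hence
$$|(\tilde S_\Gamma-S)(\tilde\beta_\Gamma)-N^{-1}B(\Gamma)-N^{-5/4}\Psi(\tilde u,\Gamma)|\lesssim\ell^3N^{-3/2}+R_3 .\tag{10}$$
Combining (9) and (10) proves the lemma. ∎

**Lemma 6.** *The process $\Psi(t)$ is asymptotically equicontinuous in probability on bounded sets.*

*Proof.* By Lemma 3, $\sum_iE|y_i(t)-y_i(t')|^2\lesssim|t-t'|$ and $|y_i(t)-y_i(t')|\lesssim|t-t'|^{1/2}$. Use Rosenthal's inequality for $\Psi_1$, and (4) with Minkowski's integral inequality for $\Psi_2$. For each fixed $r$,
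$$\|\Psi(t)-\Psi(t')\|_r\le c_r|t-t'|^{1/2}\qquad\text{if }|t-t'|\ge1/N .$$
Take $r$ greater than twice the dimension of $t$. Kolmogorov's chaining bound (van der Vaart and Wellner 1996, Theorem 2.2.4) gives equicontinuity on a maximal $1/N$-separated subset, uniformly in $N$. For $|t-t'|\le1/N$, Lemmas 2 and 3 give $|\Psi(t)-\Psi(t')|\lesssim N^{-1/4}+\ell^2N^{-1/2}$ on $\mathcal E$. ∎

The next proof follows the martingale method of Hall (1984).

**Lemma 7.** *Suppose that $V\to V_\infty$ and $\Omega(\Gamma_0)\to\Omega_\infty$. For each fixed $u$, the pair $(W,\Psi(u,\Gamma_0))$ converges in law to independent vectors $W_\infty\sim N(0,V_\infty)$ and $\Psi_\infty\sim N(0,\Omega_\infty)$.*

*Proof.* By Lemma 3, we may replace $\Psi$ by $\Psi_2$. Fix $\alpha_1,\alpha_2\in\mathbb R^p$; constants may now depend on $u,\alpha_1,\alpha_2$. Put $\theta=u/\sqrt N$ and $k_{ij}=N^{-3/4}\alpha_2^{\rm T}\pi\mathcal D_{\Gamma_0}H_{ij}(\theta)$, so that $\alpha_2^{\rm T}\Psi_2=\sum_{i<j}k_{ij}$. Since $|\mathcal D_{\Gamma_0}H_{ij}(\theta)|\le E_ZJ_{ij}(\theta,K|Z|/\sqrt N)$, (2) gives
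$$|k_{ij}|\lesssim N^{-3/4},\qquad E(|k_{ij}|\mid O_i)+E(|k_{ij}|\mid O_j)\lesssim N^{-5/4}.\tag{11}$$

*The variance.* Let $\Phi$ be the standard normal distribution function, and let $\chi(s)=\Phi(s)-I(s\ge0)$. Then $\int\chi^2=2\int_0^\infty\Phi(-s)^2ds=c_\Phi$. With $\sigma_{ab}=|\Gamma_0d_{ab}|/\sqrt N$, almost surely
$$\mathcal D_{\Gamma_0}H_{ij}(\theta)=\sum_{a\in i,\,b\in j}\chi_{ab},\qquad \chi_{ab}=w_{ab}d_{ab}(\Delta_a+\Delta_b)\,\chi\Big(\frac{d_{ab}^{\rm T}\theta-e_a+e_b}{\sigma_{ab}}\Big),$$
where $\chi_{ab}=0$ if $d_{ab}=0$. The law of $e_a-e_b$, weighted by $(\Delta_a+\Delta_b)^2$, has density
$$q_{ab}(s)+q_{ba}(-s)+2\int f_a(v+s)f_b(v)\,dv .$$
This is Lipschitz and equals $\kappa_{ab}+\kappa_{ba}$ at zero. As $w_{ab}|d_{ab}|^2\lesssim1$,
$$E\chi_{ab}\chi_{ab}^{\rm T}=c_\Phi w_{ab}^2\sigma_{ab}(\kappa_{ab}+\kappa_{ba})d_{ab}d_{ab}^{\rm T}+O(1/N).$$

For the cross terms, let $a,a'\in i$ and $b,b'\in j$ with $(a,b)\ne(a',b')$. We claim that
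$$P(\Delta_a+\Delta_b\ge1,\ |e_a-e_b|\le s,\ |e_{a'}-e_{b'}|\le s')\lesssim ss'.\tag{12}$$

- If $b=b'$, the event forces $|e_a-e_{a'}|\le s+s'$. Given $O_i$, it confines $e_b$ to an interval of length $2\min(s,s')$. So A6 gives (12). The case $a=a'$ is symmetric.
- If $a\ne a'$ and $b\ne b'$, consider the part of the event where $\Delta_a=1$. There $(e_a,e_{a'})$ equals $(\epsilon_a,\epsilon_{a'})$ or $(\epsilon_a,\eta_{a'})$. Both have bounded densities on $\mathbb R^2$, so conditioning on $O_j$ gives the bound. The part where $\Delta_b=1$ is symmetric.

We also have
$$|\chi_{ab}|\le w_{ab}|d_{ab}|(\Delta_a+\Delta_b)\,E_ZI\{|e_a-e_b|\le|d_{ab}|(|u|+K|Z|)/\sqrt N\}.$$
Thus (12) gives $E(|\chi_{ab}||\chi_{a'b'}|)\lesssim1/N$. By (2) and orthogonality, applying $\pi$ changes the second moment of $\mathcal D_{\Gamma_0}H_{ij}$ by $O(1/N)$. Summing over pairs,
$$\sum_{i<j}Ek_{ij}^2=\alpha_2^{\rm T}\Omega(\Gamma_0)\alpha_2+O(N^{-1/2}).\tag{13}$$

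*Normality.* The variables $M_j=N^{-1/2}\alpha_1^{\rm T}\xi_j+\sum_{i<j}k_{ij}$ are martingale differences with sum $\alpha_1^{\rm T}W+\alpha_2^{\rm T}\Psi_2$. Given $O_j$, the $k_{ij}$ are independent and centered, so (11) gives $EM_j^4\lesssim N^{-2}$. The sum of the conditional variances is
$$\alpha_1^{\rm T}V\alpha_1+\frac2{\sqrt N}\sum_i\sum_{j>i}E(\alpha_1^{\rm T}\xi_jk_{ij}\mid O_i)+\sum_i\sum_{j>i}E(k_{ij}^2\mid O_i)+2\sum_{i<i'}\Pi_{ii'},$$
where $\Pi_{ii'}=\sum_{j>i'}E(k_{ij}k_{i'j}\mid O_i,O_{i'})$. We control the last three terms by (11).

- The second is a sum of $N$ independent centered variables, each $O(N^{-3/4})$. Its variance is $O(N^{-1/2})$.
- The third is a sum of $N$ independent variables, each $O(N^{-1})$. Its variance is $O(N^{-1})$ and its mean is (13).
- The $\Pi_{ii'}$ are centered in each argument and hence orthogonal. They satisfy $|\Pi_{ii'}|\lesssim N^{-1}$ and $E|\Pi_{ii'}|\lesssim N^{-3/2}$, so their sum has variance $O(N^{-1/2})$.

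The conditional variances thus sum to $\alpha_1^{\rm T}V_\infty\alpha_1+\alpha_2^{\rm T}\Omega_\infty\alpha_2+o_p(1)$, and $\sum_jEM_j^4\to0$. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) and the Cramér–Wold device complete the proof. ∎

**Proof of Theorem 4.** By A4, $|\Omega(\Gamma_0)|\lesssim1$. For a unit vector $v$, the Cauchy–Schwarz inequality and $q_{ab}(0)\le\kappa_{ab}$ give
$$K^{-2}\le(v^{\rm T}Dv)^2\le\Big\{N^{-2}\sum\nolimits' w_{ab}^2q_{ab}(0)|v^{\rm T}d_{ab}|^3\Big\}\Big\{N^{-2}\sum\nolimits' q_{ab}(0)|d_{ab}|\Big\}\lesssim v^{\rm T}\Omega(\Gamma_0)v .$$
This proves the assertion about the eigenvalues.

After enlarging $K$, the matrix $\Gamma$ is nonsingular with $|\Gamma|\le K$, with probability tending to one. By passing to subsequences, we may assume that $D$, $V$ and $\Omega(\Gamma_0)$ converge. Theorem 2 gives $\tilde u=u_0+o_p(1)$, where $u_0=-D^{-1}W$.

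Let $[u]_\delta$ denote $u$ rounded down to the lattice $\delta\mathbb Z^p$. For bounded continuous $\varphi$,
$$E\varphi\{W,\Psi([u_0]_\delta,\Gamma_0)\}=\sum_{v\in\delta\mathbb Z^p}E\big[\varphi\{W,\Psi(v,\Gamma_0)\}I([u_0]_\delta=v)\big]\longrightarrow E\varphi(W_\infty,\Psi_\infty).$$
Indeed, $W$ is tight, the cell boundaries have limiting probability zero, and the limit in Lemma 7 does not depend on $v$.

By Lemma 6, $\Psi(\tilde u,\Gamma)-\Psi([u_0]_\delta,\Gamma_0)\to0$ in probability as $N\to\infty$ and then $\delta\to0$. Hence $(W,\Psi(\tilde u,\Gamma))$ converges in law to $(W_\infty,\Psi_\infty)$. The remainder in Lemma 5 is $o_p(N^{-5/4})$, and the theorem follows. ∎

## Appendix E: Proofs of the corollaries

**Proof of Corollary 1.** Given $O_i$, the difference $\hat\xi_i(\beta_0)-\xi_i$ is a sum of independent centered terms, and its $L^2$ norm is $\lesssim x_i/\sqrt N$. Let $M\ge1$. By (2), the oscillation of $\hat\xi_i$ on $|\beta-\beta_0|\le M/\sqrt N$ has mean $\lesssim Mx_i^2/\sqrt N$. Moreover $|\hat\xi_i|+|\xi_i|\lesssim x_i$, and $\|N^{-1}\sum_i\xi_i\xi_i^{\rm T}-V\|_2\lesssim N^{-1/2}$. Hence $\hat V-V=O_p(N^{-1/2})$ uniformly on that ball.

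Let $\mathcal G$ be the set of $\Gamma$ with eigenvalues in $[1/K',K']$, where $K'\ge2$ is so large that those of $\Sigma^{1/2}$ lie in $[2/K',K'/2]$. By Theorem 2, Step 3 returns $\Sigma+O_p(\mu_N/\sqrt N)$, uniformly over inputs in $\mathcal G$. With probability tending to one, the iteration therefore maps $\mathcal G$ into itself. Both assertions follow by induction and Theorem 2. ∎

**Proof of Corollary 2.** Split $S$ into at most $K^2$ blocks $S^{mm'}$, according to the unordered pair of sizes $\{m,m'\}$ of the clusters involved. The reweighted function is $\sum\gamma_m\gamma_{m'}S^{mm'}$. Each block has nonrandom weights, and its kernels are either $H_{ij}$ or zero. Thus each block satisfies (2), (3) and $EH_{ij}(0)=0$. Lemmas 1–3 and 6, the bounds (6) and (7), and the expansion of $\mathcal D_\Gamma S_0$ hold for each block by the same proofs.

The reweighted objective is convex, and $D_\gamma-K^{-2}D$ is nonnegative definite. Sum the blockwise bounds and take $Y=c_0(\sum\Xi^{mm'})(1+\sum|W^{mm'}|^2)$. This proves (i), and also Lemma 5 with reweighted $D$, $B$ and $\Psi$.

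On $\{\gamma^*\le\delta\}$, we have $|D_\gamma^{-1}W_\gamma-D^{-1}W|\lesssim\delta\sum|W^{mm'}|$. Intersect $\mathcal O$ with this event and add $c\delta\sum|W^{mm'}|$ to $R$. The second and third terms in (8) increase by $O(\delta)$, which proves (ii).

Each block of $\Psi$ vanishes at $\Gamma=0$, so by Lemma 6 it is uniformly $O_p(1)$ on bounded sets. If $\gamma^*=o_p(1)$, reweighting therefore changes $\Psi$ by $o_p(1)$ on such sets, and still $\tilde u=-D^{-1}W+o_p(1)$. The proof of Theorem 4 then applies. Finally, reweighting changes $\hat V$ and $D$ by $O(\gamma^*)$, uniformly in $\beta$, so the proof of Corollary 1 gives the rest of (iii). ∎
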